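# Scaling Law for Stochastic Gradient Descent in Deep Diagonal Networks: A Critical Depth for the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider linear regression with covariance eigenvalues $i^{-\alpha}$ and signal strengths $i^{-\beta}$. When $\alpha>\beta$, one-pass stochastic gradient descent (SGD) on a linear model misses the minimax rate. Ding, Zhang, Zhao and Fang showed that a quadratic parameterization narrows this gap without closing it. We show that finite depth closes it. For a diagonal linear network of depth $L\ge3$, plain SGD with a constant batch size, step-size warm-up and $T$ samples attains excess risk
$$\widetilde{\mathcal O}\big(T^{-(\beta-1)/\max\{\beta,\alpha_L\}}\big),\qquad \alpha_L=1+\frac{\alpha-1}{L-1}.$$
This rate is minimax, up to logarithms, once $L\ge1+(\alpha-1)/(\beta-1)$. We prove a matching lower bound for every model size, initialization scale, constant batch size and step-size schedule. It applies to runs that stay within a constant factor of stability and keep each readout weight below half of its hidden weight. The dependence on depth comes from sampling noise, which slows the strong coordinates while warm-up accelerates the weak ones.

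## 1 Introduction

A central question about scaling laws is how far feature learning can improve their exponents. Ding et al. (2025) studied it in a regression problem with independent Gaussian covariates of variances $\lambda_i\asymp i^{-\alpha}$ and a target satisfying $\lambda_i(w_i^*)^2\asymp i^{-\beta}$. The minimax excess risk with $T$ samples is of order $T^{-(\beta-1)/\beta}$.

The hard case is $\alpha>\beta$. There the strong coordinates limit the step size, and the weak coordinates cannot be learned in one pass. Explicitly rescaling the covariates would remove the difficulty. We ask whether a network trained by plain SGD can learn such a rescaling, and how many samples this costs.

The following rates all have the form $T^{-(\beta-1)/\max\{\beta,\kappa\}}$, up to logarithms.

| Method | $\kappa$ |
|---|---|
| SGD, linear model (Zhang et al., 2024) | $\alpha$ |
| SGD, quadratic model (Ding et al., 2025) | $(\alpha+\beta)/2$ |
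| SignSGD, diffusion approximation (Wang et al., 2026) | $\alpha/2$ |
| SGD with warm-up, depth $L$ (this paper) | $1+(\alpha-1)/(L-1)$ |

Three layers improve on the quadratic model for every $\alpha>\beta$. Since the last entry tends to one, every pair $\alpha,\beta>1$ has a finite depth that attains the minimax exponent.

The mechanism has two parts. Warm-up drives one coordinate after another to its stability threshold, where it oscillates and shrinks its hidden weights. This permits a larger step size. The oscillations also raise the loss, and with it the sampling noise in every coordinate. That noise keeps shrinking the strong coordinates until they too learn slowly. Depth determines how severe this second effect is.

Our contributions are as follows.

- We prove the depth-dependent scaling law for the last iterate of discrete SGD, with targets of arbitrary signs. The algorithm uses no momentum, projection, clipping or normalization.
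- We prove that its exponent is optimal in the class of runs described in the abstract. In this class two layers give no polynomial gain over a linear model, and the critical depth is exactly $1+(\alpha-1)/(\beta-1)$.
- We show that when the risk and step sizes stay bounded, and there is no warm-up, no depth improves the exponent of Ding et al.

## 2 Related Works

**Linear Regression.** Lin et al. (2024) derive scaling laws for linear SGD, and Zhang et al. (2024) study when it is optimal. Multiple passes can restore optimality on hard problems (Pillaud-Vivien et al., 2018). Our final phase uses the geometric step decay of Ge et al. (2019) and Wu et al. (2022).

**Feature Learning.** The closest work is Ding et al. (2025), from which we take the data model and the division into adaptation and estimation phases. In their analysis, weights grow toward the target. In ours they shrink from a large initialization.

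Arora et al. (2018) interpreted depth as a preconditioner. Bordelon et al. (2025) predicted that feature learning improves exponents on hard tasks. Watanabe et al. (2026) obtain depth-dependent training-time exponents for dense linear networks. They study population gradient flow, which has neither sampling noise nor a stability threshold.

**Large Step Sizes.** Instability is known to reduce curvature (Lewkowycz et al., 2020; Cohen et al., 2021; Damian et al., 2023), and Kalra and Barkeshli (2024) use this to explain warm-up. Pesme et al. (2021) and Even et al. (2023) show that accumulated squared gradients shrink the effective initialization of diagonal networks. This resembles AdaGrad (Duchi et al., 2011) and the automatic rate tuning of normalized networks (Arora et al., 2019). We use these ideas and determine their cost in samples.

## 3 Set up

### 3.1 Notation

We write $\ell=\log T$ and $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ may depend on $L,\alpha,\beta$ and the constants in the assumptions, but not on $M$ or $T$. The relation $\asymp$ hides such constants, and $\widetilde{\mathcal O}$ also hides powers of $\ell$. All results are for sufficiently large $T$.

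### 3.2 Deep Diagonal Model

Let $p=L-1$. The network reads the first $M$ covariates and predicts
$$f(x)=\sum_{i\le M}w_ix_i,\qquad w_i=a_i\,v_i^{(1)}\cdots v_i^{(p)}.$$
We initialize every readout weight $a_i$ at $0$ and every hidden weight at $U>0$. The hidden layers then remain equal, so $w_i=a_iv_i^p$. The risk is $\mathcal R=\mathbb E(f(x)-y)^2$.

### 3.3 Data Distribution Assumptions

**Assumption 3.1.** The covariates $x_i\sim\mathcal N(0,\lambda_i)$ are independent, and $y=\sum_{i\ge1}w_i^*x_i+\xi$. The noise $\xi\sim\mathcal N(0,\sigma_\xi^2)$ is independent of $x$, with $\sigma_\xi>0$.

**Assumption 3.2.** For some $\alpha,\beta>1$, we have $ci^{-\alpha}\le\lambda_i\le i^{-\alpha}$ and $\lambda_i(w_i^*)^2\asymp i^{-\beta}$.

Both assumptions hold throughout. The excess risk is $\mathcal E=\mathcal R-\sigma_\xi^2$. Our upper bound does not use the lower bound on $|w_i^*|$.

### 3.4 Algorithm

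At step $t$, SGD draws $B$ fresh samples and computes $g=B^{-1}\sum_{j=1}^B(f(x^j)-y^j)x^j_{1:M}$. It updates all layers simultaneously:
$$a_i\leftarrow a_i-\eta_tv_i^pg_i,\qquad v_i\leftarrow v_i-\eta_ta_iv_i^{p-1}g_i.$$

**Algorithm 1** (for $L\ge3$). Put $k=M^{1-1/p}$ and $\omega=M^{\alpha/p}$, so that $k\omega=M^{\alpha_L}$ and $k^\alpha=\omega^{p-1}$. Set
$$U=T^{\alpha+10},\quad B=\lceil k\ell^{40}\rceil,\quad N=\lceil\omega\ell^{100}\rceil,\quad J=\lceil\log_2T\rceil,\quad K=\lfloor T/(2BJ)\rfloor .$$

1. *Warm-up.* For $0\le t<N$, use $\eta_t=U^{-2p}k^{\alpha t/N}$.
2. *Decay.* For $j=0,\dots,J-1$, take $K$ steps of size $2^{-j-2}U^{-2p}k^\alpha$.
3. Return the last iterate.

## 4 Convergence Analysis

The effective step size of coordinate $i$ is $\gamma_{t,i}=\eta_t\lambda_iv_{t,i}^{2p}$. Call a run **$\Lambda$-regular** if every iterate satisfies $v_i>0$ and $|a_i|\le v_i/2$ for all $i$, and every step satisfies
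$$\max_i\gamma_{t,i}\le\Lambda,\qquad \sum_i\gamma_{t,i}\le\Lambda B.$$
Up to constants, the last two inequalities express mean-square stability of SGD on the current features.

**Theorem 4.1.** Let $L\ge3$ and $M^{\alpha_L}\ell^{150}\le T$. Algorithm 1 uses at most $T$ samples. There is an event $\mathcal G$ of probability at least $1-1/T$ on which the run is $3$-regular, and its output satisfies
$$\mathbb E[\mathcal E\,\mathbf 1_{\mathcal G}]\le\underbrace{\sum_{i>M}\lambda_i(w_i^*)^2}_{\text{approximation}}+\underbrace{\frac{CM\log T}{T}}_{\text{variance}}.$$

**Corollary 4.2.** Take $M=\lfloor\min\{(T/\ell)^{1/\beta},(T/\ell^{150})^{1/\alpha_L}\}\rfloor$. With probability at least $0.95$,
$$\mathcal E=\widetilde{\mathcal O}\big(T^{-(\beta-1)/\max\{\beta,\alpha_L\}}\big).$$
If $L>1+(\alpha-1)/(\beta-1)$, the bound is $C(\log T/T)^{(\beta-1)/\beta}$.

The next theorem shows that $\alpha_L$ cannot be lowered in regular runs.

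**Theorem 4.3.** Fix $L\ge2$ and $\Lambda\ge3$. Let $D_0=T^{1/\alpha_L}$ if $L\ge3$, and $D_0=(T\log T)^{1/\alpha}$ if $L=2$. There is $c>0$ such that, for all $M,U,B$ and every deterministic schedule of at most $T/B$ positive step sizes,
$$\mathbb P\big(\text{the run is $\Lambda$-regular and ends with }\mathcal E\le cD_0^{1-\beta}\big)\le0.05 .$$

**Remark 4.4.** No estimator beats $T^{-(\beta-1)/\beta}$ uniformly over Assumption 3.2. To see this, vary the signs of $w_i^*$ on $(D,2D]$, where $D=\lceil AT^{1/\beta}\rceil$. All pairwise Kullback–Leibler divergences are at most $CA^{-\beta}D$, so for large $A$ the Varshamov–Gilbert bound and Fano's inequality apply (Tsybakov, 2009). With Theorem 4.3, this shows that Corollary 4.2 has the optimal exponent among regular runs at every depth $L\ge3$.

The last result does not assume regularity. It concerns step sizes that are bounded and never exceed a constant multiple of the stability threshold at initialization.

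**Proposition 4.5.** Let $\alpha>\beta$, and fix $L\ge2$ and $\Lambda>0$. Suppose $\eta_t\le\Lambda\min\{1,U^{-2p}\}$ for all $t$. For any $M,U,B$, with probability at least $0.95$, either $\mathcal R>\Lambda$ at some iterate or the output satisfies $\mathcal E\ge cT^{-2(\beta-1)/(\alpha+\beta)}$.

## 5 Proof Sketch of Theorem 4.1

### 5.1 Phase I: Adaptation

**Theorem 5.1.** In the setting of Theorem 4.1, extend the warm-up formula for $\eta_t$ to $t=N$. With probability at least $1-1/T$, for all $t\le N$ and $i\le M$,
$$|a_{t,i}|\le v_{t,i}/\ell,\qquad c\min\{\eta_t\lambda_iU^{2p},\ \omega^{-1}\ell^{-50}\}\le\gamma_{t,i}\le2+2\ell^{-16}.$$

Here is the intuition, with $U=1$ and logarithms suppressed. While $|a_i|\ll v_i$, the hidden weights satisfy
$$v_i^{-2(p-1)}\approx1+\sum_t\eta_t^2g_{t,i}^2 .$$
To reach the step size $k^\alpha$, the coordinates of index about $k$ must shrink by a constant factor. The loss that achieves this gives the first coordinate the sampling noise $\sum_t\eta_t^2g_{t,1}^2\approx k^\alpha$. Warm-up therefore ends with
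$$\gamma_1\approx k^{-\alpha/(p-1)},\qquad\gamma_k\approx1,\qquad\gamma_M\approx(k/M)^\alpha .$$
Our choice of $k$ makes both extremes equal to $1/\omega$. Learning then takes $\omega$ steps of $k$ samples each, and $k\omega=M^{\alpha_L}$.

The main difficulty is to rule out divergence. We show that noise triggers an oscillation before any $\gamma_i$ substantially exceeds $2$. An energy estimate then shows that the resulting loss arrives gradually. The strong coordinates have time to shrink, so their noise stays small relative to their weights.

### 5.2 Phase II: Estimation

Once the step size drops, the oscillations decay and the hidden weights nearly freeze. The remaining iteration is a small perturbation of linear SGD. Geometric decay leaves an error of order $\log T/T$ per coordinate.

## 6 Conclusions

Depth replaces $\alpha$ by $1+(\alpha-1)/(L-1)$ in the scaling law of one-pass SGD, so a finite depth reaches the minimax exponent.

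The upper bound is asymptotic. It uses large, unoptimized logarithmic powers, a polynomially large initialization and a tuned model size, and the loss is large during warm-up. Theorem 4.3 does not cover irregular runs or varying batch sizes. Correlated covariates are not treated.

## A Proofs of Main Results

Dividing the weights by $U$, dividing the labels by $U^L$ and multiplying the step sizes by $U^{2p}$ leaves SGD unchanged. We use these units, in which $U=1$, until Section B.2. Let $\mathcal F_t$ be the history before step $t$. A prime denotes the next iterate.

Define
$$\theta_i=\sqrt{\lambda_i}w_i^*,\quad e_i=\sqrt{\lambda_i}(w_i-w_i^*),\quad\sigma^2=\sigma_\xi^2+\sum_{i>M}\theta_i^2,\quad\bar\sigma^2=\mathbb Ey^2,\quad R^2=|e|^2+\sigma^2 .$$
Write $g_i=\sqrt{\lambda_i}(e_i+\zeta_i)$. Given $\mathcal F_t$, every unit projection of $\zeta$ is an average of $B$ independent centered variables with subexponential norm at most $CR$. Each $\zeta_i$ is a quadratic polynomial in Gaussians, with variance $(R^2+e_i^2)/B$.

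For a coordinate with $|a|<v$, we drop the index and put
$$z=\eta v^{p-1}g,\quad q=\frac av,\quad b=\sqrt{v^2-a^2},\quad u=\frac{a^2}{b^2},\quad\bar\gamma=\eta\lambda b^{2p},\quad\nu=\frac{\sqrt{\eta\gamma}\,(\zeta-\theta)}v .$$
Then $\bar\gamma=\gamma(1-q^2)^p$, and the update gives
$$z=\gamma q+\nu,\quad a'=(1-\gamma)a-v\nu,\quad v'=v(1-zq),\quad b'^2=b^2(1-z^2),\quad q'=\frac{q-z}{1-zq}.\tag{1}$$
If both iterates satisfy $|a|<v$, then $z=(q-q')/(1-qq')$, and
$$\begin{aligned}u'-u&=\frac{v^2}{b^2}(z^2-2qz)+u'z^2\\&=\frac{v^2}{b^2}\big[-\gamma(2-\gamma)q^2-2(1-\gamma)q\nu+\nu^2\big]+u'z^2.\end{aligned}\tag{2}$$
Finally, let
$$H=\sum_i\gamma_ia_i^2,\qquad h=\eta R^2,\qquad\varsigma_i^2=\frac{\gamma_ih}{Bv_i^2}=\frac{\eta\lambda_iv_i^{2p-2}h}{B}.$$
Since $H=\eta\,\mathbb Ef(x)^2$, the triangle inequality gives $|\sqrt h-\sqrt H|\le\sqrt\eta\,\bar\sigma$.

For the rest of Appendix A, assume the setting of Theorem 4.1. Then $BN\le4T\ell^{-10}$, so the sample budget is respected and $K\ge3N$. The choice of $U$ gives
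$$\eta\bar\sigma^2\le T^{-40},\qquad\max_{i\le M}|w_i^*|\le T^{-L-20},\qquad T^{-C}\le\sigma\le\bar\sigma\le C\sigma.\tag{3}$$
Set
$$\epsilon=\ell^{-1},\quad\delta=\ell^{-16},\quad n=\lceil\ell^{18}\rceil,\quad W=\lceil\omega\ell^{60}\rceil,\quad\gamma_-=\omega^{-1}\ell^{-50},\quad d_t=k^{t/N}.$$
During warm-up, $\eta_t=d_t^\alpha=e^{\varrho t}$, where $\varrho\le C\ell^{-99}$ and $\varrho W\le C\ell^{-39}$.

### A.1 High-Probability Results Guarantee

Call a state *tame* if every coordinate has $v>0$, $|q|\le2\epsilon$, $\gamma\le3$ and $1/(2T)\le b\le1$. Let $\psi=-2(v^2/b^2)(1-\gamma)q$.

**Lemma A.1.** With probability at least $1-T^{-2}$, the following hold.

**(G1)** At every step, $\max_i|\zeta_i|\le\ell R/\sqrt B$. Also $|\langle\phi,\zeta\rangle|\le\ell|\phi|R/\sqrt B$, where $\phi_i=(1-\gamma_i)\sqrt{\gamma_i}\,a_i$.

**(G2)** For every coordinate and every interval of steps taken from tame states,
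$$\sum\psi^2\varsigma^2\le\ell^{-9}\quad\Longrightarrow\quad\Big|\sum\psi\sqrt{\eta\gamma}\,\zeta/v\Big|\le\epsilon^3 .$$

**(G3)** For every coordinate and $t\le N$, with $\mu_t=\eta_td_t/(B\ell^2)$,
$$\sum_{s<t}\eta_s^2(e_s+\zeta_s)^2\ge c\sum_{s<t}\min\{\eta_sh_s/B,\mu_t\}-5\ell\mu_t .$$

*Proof.* By Bernstein's inequality, each instance of (G1) fails with probability at most $2e^{-c\ell^2}$.

An increment $X$ in (G2) satisfies $\mathbb E[e^{rX}\mid\mathcal F_t]\le e^{Cr^2\psi^2\varsigma^2}$ when $|r\psi|\varsigma\le c$. Stop before tameness fails or the predictable sum exceeds $\ell^{-9}$. Taking $r=\pm c\ell^{9/2}$ bounds the failure probability by $Ce^{-c\ell^{3/2}}$.

For (G3), Lemma C.1 gives
$$\mathbb E\big[e^{-\eta_s^2(e_s+\zeta_s)^2/\mu_t}\mid\mathcal F_s\big]\le e^{-c\min\{\eta_sh_s/(B\mu_t),1\}}.$$
The associated supermartingale bounds the failure probability by $T^{-5}$. Union bounds finish the proof. ∎

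**Lemma A.2.** A step from a tame state at which (G1) holds satisfies
$$\sum_i\gamma_i\le Ck,\qquad\sum_iv_i^2\nu_i^2\le C\ell^{-38}h+6\eta\bar\sigma^2,\qquad|\nu_i|\le\ell\varsigma_i+T^{-18},\tag{4}$$
$$|a'|^2-|a|^2\le-\sum_i\gamma_i(2-\gamma_i)a_i^2+\delta H+T^{-30}.\tag{5}$$

*Proof.* We have $\gamma_i\le\min\{3,2k^\alpha i^{-\alpha}\}$, which gives the first bound. The other two bounds in (4) follow from (G1), (3) and $B\ge k\ell^{40}$.

Expand $|a'|^2$ using (1). Since $|\phi|\le2\sqrt H$, the cross term is at most
$$2\sqrt\eta\,|\langle\phi,\zeta-\theta\rangle|\le C\sqrt H\big(\ell^{-19}\sqrt h+\sqrt\eta\,\bar\sigma\big).$$
Combining this with (3) and (4) gives (5). ∎

### A.2 Proof of Phase I

In this section, quantities at time $N$ are computed with $\eta_N=k^\alpha$. Let $\tau$ be the first $t\le N$ at which some coordinate violates one of these conditions:

- **(H1)** $v>0$ and $|q|\le\epsilon$.
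- **(H2)** $\bar\gamma\le2+\delta$.
- **(H3)** $\gamma\le2+\delta+1/n$.
- **(H4)** $b\ge1/T$.

Put $\tau=N+1$ if there is no violation. The conditions hold at time zero. Between states before $\tau$, we have $|z|\le3\epsilon$ and $b$ is nonincreasing, so those states are tame. Lemmas A.3–A.7 are deterministic consequences of (G1)–(G3).

#### Part I: The loss arrives gradually

**Lemma A.3.** Let $Z=(\sum_i\bar\gamma_ia_i^2)^{1/2}+n\sqrt\eta\,\bar\sigma$. Before $\tau$, we have $Z/(Cn)\le\sqrt h\le2Z$. If $t+1<\tau$, then
$$Z_{t+1}\le(1+\delta+2/n)Z_t.$$
This uses (G1) only at step $t$.

*Proof.* The comparison follows from $|\sqrt h-\sqrt H|\le\sqrt\eta\,\bar\sigma\le C\sqrt h$.

For the growth bound, use $\bar\gamma'\le e^\varrho\bar\gamma$ and $|1-\gamma|\le1+\delta+1/n$ in (1). By (4), the first summand $X$ of $Z$ satisfies
$$X'\le e^{\varrho/2}\big[(1+\delta+1/n+C\ell^{-19})X+C\sqrt\eta\,\bar\sigma\big].$$
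The claim follows because $C\ell^{-19}+\varrho\le1/n$ and $C/n\le\delta$. ∎

**Lemma A.4.** For $t<\tau$,
$$\sum_{s\le t}h_s\le Cd_t,\qquad|a_t|^2\le C\delta d_t,\qquad\sum_{(t-W)_+\le s\le t}h_s\le C\sqrt\delta\,d_t,\qquad h_t\le C\delta^{3/2}d_t .$$

*Proof.* Take $(t_0,\delta')=(0,1)$ or $((t-W)_+,\sqrt\delta)$. Let $\Sigma=\sum_{t_0\le s<t}H_s$. Call $(s,j)$ *critical* if $t_0\le s<t$ and $\gamma_{s,j}>2-\delta'$. This requires $\eta_t\lambda_j\ge1/2$, and hence $j\le2d_t$.

Fix such a coordinate, and let $s_j$ be its last critical time. By (1) and Young's inequality, every step in the interval satisfies
$$v^2-v'^2=v^2(2zq-z^2q^2)\ge\gamma a^2-Cv^2\nu^2/\gamma,$$
where $v^2\nu^2/\gamma\le2\ell^2h/B+2T^{-40}$.

We also have $v_{t_0}^2-v_{s_j}^2\le C\delta'$. This is immediate for $\delta'=1$. In the other case it follows from
$$(v_{s_j}/v_{t_0})^{2p}\ge e^{-\varrho W}\frac{2-\delta'}{2+2\delta}.$$
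Telescoping gives
$$\sum_{t_0\le s<s_j}\gamma_sa_s^2\le C\delta'+C\ell^2\Sigma/B .$$
If $s_j=t_0$, the term at $s_j$ is at most $3a_{t_0,j}^2$. Otherwise $\gamma_{s_j-1}\ge1/2$, and (1) bounds that term by $C(\gamma a^2+v^2\nu^2)$ evaluated at $s_j-1$. Summing over $j$,
$$\Sigma_{\rm crit}:=\sum_{(s,j)\text{ critical}}\gamma_{s,j}a_{s,j}^2\le C\delta'd_t+3|a_{t_0}|^2+C\ell^{-38}\Sigma .$$

On the other hand, summing (5) gives
$$0\le|a_{t_0}|^2-(\delta'-\delta)\Sigma+3\delta'\Sigma_{\rm crit}+T^{-29}.$$
Therefore
$$\Sigma\le C|a_{t_0}|^2/\delta'+C\delta'd_t .$$

The first choice of $(t_0,\delta')$ yields $\sum_{s<t}H_s\le Cd_t$. Then (5) gives $|a_t|^2\le3\delta\sum_{s<t}H_s+T^{-29}\le C\delta d_t$, and hence $H_t\le C\delta d_t$. The second choice now yields $\Sigma\le C\sqrt\delta\,d_t$. As $h\le2H+2T^{-40}$, the first three claims follow.

Lemma A.3 gives $Z_t\le CZ_s$ whenever $0\le t-s\le1/\delta$. If $t\ge1/\delta$, average over these $s$ to obtain $Z_t^2\le C\delta^{3/2}d_t$. Otherwise use $Z_t\le CZ_0\le CnT^{-20}$. ∎

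#### Part II: Coordinate-wise bounds

**Lemma A.5.** For $t<\tau$ and every $i$,
$$\eta_t\lambda_ib_{t,i}^{2p-2}\le CB/d_t,\qquad\text{and hence}\qquad\varsigma_{t,i}^2\le Ch_t/d_t.$$

*Proof.* The claim is immediate when $d_t$ is bounded by a constant. Otherwise let $m=\lfloor c_1d_t\rfloor\ge1$. Choose $c_1\le1/2$ so small that $6\le\eta_t\lambda_j\le C$ for $m<j\le2m$. These coordinates belong to the model because $d_t\le k\le M$.

By (H2), each has $b_{t,j}^{2p}\le1/2$, so $\sum_{s<t}z_{s,j}^2\ge c$. By (G1),
$$\sum_{m<j\le2m}z_{s,j}^2\le C\frac{\eta_s^2}{\eta_t}R_s^2\Big(1+\frac{m\ell^2}B\Big)\le C\frac{\eta_sh_s}{\eta_t}.$$
It follows that $\sum_{s<t}\eta_sh_s\ge c\eta_td_t$. Lemma A.4 also gives $\eta_sh_s/B\le\mu_t$.

Since $p\ge2$, (1) implies $b'^{-2(p-1)}\ge b^{-2(p-1)}+\eta^2g^2$. Thus (G3) yields
$$b_{t,i}^{-2(p-1)}\ge\lambda_i\sum_{s<t}\eta_s^2(e_{s,i}+\zeta_{s,i})^2\ge c\lambda_i\eta_td_t/B.\qquad∎$$

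By (4) and Lemmas A.4–A.5, every warm-up step from a time $t<\tau$ satisfies
$$|\nu|\le C\ell^{-11},\qquad|z|\le3\epsilon,\qquad v'>0,\qquad|q'|\le2\epsilon.\tag{6}$$
In particular, this holds for the step into $\tau$.

**Lemma A.6.** For $t\le\min\{\tau,N\}$, we have $\bar\gamma_{t,i}\ge c\min\{\eta_t\lambda_i,\gamma_-\}$ and $b_{t,i}\ge1/T$.

*Proof.* Put $P=b^{-2(p-1)}$. By (1), (4) and (6),
$$P'\le P\big(1+C\gamma^2q^2+CT^{-36}\big)+C\ell^2\lambda\eta h/B .$$
Let $s\le t$ be the last time with $\bar\gamma_s\ge\gamma_-$, or zero if there is none. After $s$ we have $\gamma\le2\gamma_-$, and $N\gamma_-^2\le2$. The multiplicative factors from $s$ to $t$ therefore have product at most $2$. Lemma A.4 then gives
$$P_t\le2P_s+\eta_t\lambda.$$

If $P_t\le4P_s$, then $\bar\gamma_t\ge c\eta_t\lambda b_s^{2p}\ge c\min\{\eta_t\lambda,\gamma_-\}$. Otherwise $P_t\le2\eta_t\lambda$, and
$$\bar\gamma_t=\eta_t\lambda P_t^{-p/(p-1)}\ge c(\eta_t\lambda)^{-1/(p-1)}\ge c/\omega .$$
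In either case $b_t^{2p}\ge c\omega^{-p}\ell^{-50}$, so $b_t\ge1/T$. ∎

**Lemma A.7.** If $\tau\le N$, then (H1) and (H3) hold at $\tau$.

*Proof.* For (H3), consider the state at $\tau-1$.

- If $\gamma<1$, then $\gamma'\le2$ by (6).
- If $\gamma\ge1$ and $|q|\ge\ell^{-10}$, then $zq\ge q^2/2\ge\varrho$. Hence $\gamma'=e^\varrho\gamma(1-zq)^{2p}\le\gamma$.
- If $|q|<\ell^{-10}$, then $|q'|\le2\ell^{-10}$. Hence $\gamma'\le e^\varrho(2+\delta)(1+C\ell^{-20})\le2+\delta+1/n$.

For (H1), equations (2) and (6) imply
$$u'-u\le-\epsilon^2\gamma q^2+\psi\nu+C\nu^2+C\epsilon^2z^2\,\mathbf 1\{\gamma>2-31\epsilon^2\}.\tag{7}$$
When the indicator vanishes, this uses $u'z^2\le30\epsilon^2\gamma q^2+\nu^2$. Otherwise it uses $q^2\le C(z^2+\nu^2)$ and $\gamma-2\le2\delta\le\epsilon^2$.

Consider an interval $[s,\tau)$ of length at most $W$. Lemmas A.4–A.5 give $\sum\varsigma^2\le C\ell^{-8}$. Thus $\sum\nu^2\le C\ell^{-6}$, and (G2) applies.

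Let $r$ be the last time in the interval at which the indicator equals one, if there is such a time. Then
$$2-C\epsilon^2\le\bar\gamma_r\le(2+\delta)\exp\Big(\varrho W-p\sum_{s\le t<r}z_t^2\Big).$$
So $\sum_{s\le t\le r}z_t^2\le C\epsilon^2$. Summing (7), and using (3) for the contribution of $\theta$, gives
$$u_\tau+\epsilon^2\sum_{s\le t<\tau}\gamma_tq_t^2\le u_s+2\epsilon^3.\tag{8}$$

If $\eta_\tau\lambda\le1$, then (8) also holds with $s=0$. Indeed, the indicator always vanishes, and $\sum_{t<\tau}\varsigma_t^2\le C\sum_{t<\tau}h_t/B\le C\ell^{-40}$. Since $u_0=0$, this proves (H1) in that case.

Otherwise, let $s<\tau$ be the last time with $|q_s|\le\epsilon/2$. Suppose $\tau-s>W$. On the last $W$ steps, Lemma A.6 gives $\sum\gamma q^2\ge cW\gamma_-\epsilon^2\ge c\ell^8$, whereas (8) bounds the same sum by $2$. Therefore $\tau-s\le W$. Now (8) gives $q_\tau^2\le u_\tau\le\epsilon^2/3+2\epsilon^3\le\epsilon^2$. ∎

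#### Part III: Instability cannot persist

Let $\mathcal A(s,i)$ be the event that all of the following hold:

- $s+n<\tau$;
- (G1) holds at steps $s,\dots,s+n-1$;
- $\gamma_{t,i}\ge2+\delta-1/n$ for $s\le t\le s+n$.

This event belongs to $\mathcal F_{s+n}$.

**Lemma A.8.** $\mathbb P(\mathcal A(s,i)\mid\mathcal F_s)\le1-cn^{-3}$.

*Proof.* Let $\mathcal A_t\in\mathcal F_t$ impose the same conditions only up to state $t$. Condition on $\mathcal F_s$, and assume that $\mathcal A_s$ holds. Put
$$\tilde a=a-\frac{w^*}{v^p},\qquad\pi_t=\prod_{s\le r<t}(1-\gamma_r),\qquad X_t=\frac{\tilde a_t}{\pi_t},\qquad\Xi_t=\mathbf 1_{\mathcal A_t}\frac{\sqrt{\eta_t\gamma_t}\,\zeta_t}{\pi_{t+1}},$$
with $\Xi_t=0$ off $\mathcal A_t$. The $\Xi_t$ are martingale differences.

Let $\rho=\sqrt{h_s/B}$. On $\mathcal A_t$, Lemma A.3 gives
$$\sqrt{h_t}\le Cn(1+\delta+2/n)^{t-s}\sqrt{h_s},\qquad|\pi_{t+1}|\ge(1+\delta-1/n)^{t+1-s}.$$
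Hence $\mathbb E\Xi_t^2\le Cn^2\rho^2$.

Set $Y=X_s-\sum_{t=s}^{s+n-1}\Xi_t$. By Jensen's inequality and Lemma C.1,
$$\mathbb E|Y|\ge\mathbb E|X_s-\Xi_s|\ge c(|X_s|+\rho),\qquad\mathbb EY^2\le X_s^2+Cn^3\rho^2 .$$
The Paley–Zygmund inequality shows that $|Y|\ge c(|X_s|+\rho)$ with probability at least $cn^{-3}$. We show that this event excludes $\mathcal A(s,i)$.

On $\mathcal A(s,i)$, we have $zv=\gamma\tilde a+\sqrt{\eta\gamma}\,\zeta$. By (3), $|w^*(v^{-p}-v'^{-p})|\le T^{-20}|zv|$. Therefore
$$|X_{t+1}-X_t+\Xi_t|\le CT^{-20}(|X_t|+|\Xi_t|),\qquad|\Xi_t|\le C\ell n\rho .$$
It follows that $|X_{s+n}-Y|\le T^{-18}(|X_s|+\rho)$. If both events held, we would have
$$|\tilde a_{s+n}|\ge c(1+\delta/2)^n\rho\ge e^{\ell^2/3}T^{-C}>1.$$
This contradicts tameness and (3). ∎

**Proof of Theorem 5.1.** Let $\mathcal G$ be the event that (G1)–(G3) hold and that no coordinate satisfies $\mathcal A$ on $m=\lceil n^3\ell^2\rceil$ consecutive blocks of $n$ steps. Lemmas A.1 and A.8 give
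$$\mathbb P(\mathcal G)\ge1-T^{-2}-NMe^{-c\ell^2}\ge1-1/T.$$

Suppose $\mathcal G$ holds and $\tau\le N$. By Lemmas A.6–A.7, the violated condition is (H2), say for coordinate $i$. The quantity $\bar\gamma_i$ starts at most at $1$ and grows by at most the factor $e^\varrho$ per step. Also $\varrho(mn+1)=o(1/n)$. So at least $mn+1$ states precede $\tau$, and the last $mn+1$ of them satisfy
$$\gamma_i\ge\bar\gamma_i\ge2+\delta-1/n.$$
This contradicts $\mathcal G$. Hence $\tau=N+1$, and Lemma A.6 supplies the lower bound. ∎

### A.3 Proof of Phase II

**Lemma A.9.** On $\mathcal G$, every state with $t\ge N$ is tame and has $\gamma_i\le1$. Put $\Gamma_{t,i}=\eta_t\lambda_iv_{2N,i}^{2p}$. Then
$$c\gamma_-\le\Gamma_{2N,i}\le1,\qquad\sum_i\Gamma_{2N,i}\le Ck,\qquad|e_{2N}|\le1,\tag{9}$$
and every step $t\ge2N$ satisfies
$$\big|e_{t+1,i}-e_{t,i}+\Gamma_{t,i}(e_{t,i}+\zeta_{t,i})\big|\le T^{-20}R_t,\qquad|\zeta_{t,i}|\le R_t.\tag{10}$$

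*Proof.* Stop at the first $t\ge N$ at which some coordinate violates $v>0$, $|q|\le2\epsilon$ or $b_t\ge b_N/2$. Before this time, $\gamma\le1$ because $\eta_t\le k^\alpha/4$. Thus (5) gives
$$|a'|^2\le|a|^2-H/2+T^{-30}.\tag{11}$$

Summing over these steps, Lemma A.4 gives $\sum h\le C\delta k$. Lemma A.5 at time $N$, together with monotonicity of $b$, gives $\varsigma^2\le Ch/k$. Hence $\sum\varsigma^2\le C\delta$, $\sum\nu^2\le C\ell^2\delta$ and $|z|\le3\epsilon$.

Now (2) and (G2) yield
$$u_t+\tfrac12\sum_{N\le s<t}\gamma_sq_s^2\le u_N+2\epsilon^3,$$
up to and including the stopping time. Consequently $|q_t|\le2\epsilon$ and $\sum z^2\le C\epsilon^2$. So $b_t=(1-o(1))b_N$, and the stop never occurs.

Since $k^\alpha\lambda_i\ge c/\omega$ for $i\le M$, Lemma A.6 gives $\gamma_i\ge c\gamma_-$ throughout the first decay stage. As $N\gamma_-\ge\ell^{50}$, inequality (11) implies $|a_t|^2\le T^{-28}$ for all $t\ge2N$. This proves (9).

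From then on $|q|+|z|\le CT^{-13}$. By (1), $v_t/v_{2N}=1+O(T^{-25})$, and
$$w'-w=v^L\big[(q-z)(1-zq)^p-q\big]=-zv^L\big(1+O(T^{-26})\big).$$
Since $\sqrt\lambda\,zv^L=\gamma(e+\zeta)$, (G1) gives (10). ∎

### A.4 Proof of Main Results

**Proof of Theorem 4.1.** Regularity follows from tameness and (4).

Let $\mathcal G_t\supseteq\mathcal G$ be the $\mathcal F_t$-measurable event that (9) holds and that (10) holds at all steps in $[2N,t)$. Condition on $\mathcal F_{2N}$, assuming (9), and put
$$m_{t,i}=\mathbb E[e_{t,i}^2\mathbf 1_{\mathcal G_t}],\qquad m_t=\sum_im_{t,i}.$$
Because $\Gamma_{t,i}^2/B\ge cT^{-5}$, the error in (10) can be absorbed into the noise term:
$$m_{t+1,i}\le(1-\Gamma_{t,i})m_{t,i}+3\Gamma_{t,i}^2(m_t+\sigma^2)/B.\tag{12}$$

Let $V_t=\max_im_{t,i}/\Gamma_{2N,i}$, so that $m_t\le CkV_t$. Since $k/B\to0$, (12) implies
$$(V_{t+1}-6\sigma^2/B)_+\le\big(1-\tfrac12\min_i\Gamma_{t,i}\big)(V_t-6\sigma^2/B)_+ .$$
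By (3) and (9), for all $t\ge3N$ we have $V_t\le7\sigma^2/B$, and hence $m_t\le\sigma^2$.

Unroll (12) from time $3N$. At least $N$ steps of the first stage remain, so the initial term contributes at most $\sigma^2/T$.

Put $x_j=2^{-j}K\Gamma_{2N,i}$. Stage $j$ injects at most $6\sigma^2x_j^2/(BK)$, and the following stage multiplies this by at most $e^{-x_j/2}$. The last stage has $x_j\le1$. The final error in coordinate $i$ is therefore at most
$$\frac{\sigma^2}T+\frac{C\sigma^2}{BK}\sum_jx_j^2e^{-x_j/2}\le\frac{C\sigma^2\log T}T .$$
Sum over $i$ and return to the original units, where $\sigma^2\le C$ and $\mathcal E=|e|^2+\sum_{i>M}\theta_i^2$. ∎

Corollary 4.2 follows from Markov's inequality and $\sum_{i>M}\theta_i^2\le CM^{1-\beta}$.

## B Proofs of Lower Bound

In this appendix, constants may also depend on $\Lambda$.

### B.1 Proof of Theorem 4.3

We use the units $U=1$ and identities (1)–(2). Let $D=\lceil AD_0\rceil$ for a large constant $A$. Let $\mathcal S$ be the event that the run is regular and its final excess risk, in the original units, is at most $c_0D^{1-\beta}$. For small $c_0$, the approximation error makes $\mathcal S$ empty unless $M\ge2D$.

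Suppose $\mathbb P(\mathcal S)>0.05$. In a regular run $|z|\le4/5$, the quantity $b$ is nonincreasing, and $b\le v\le2b/\sqrt3$. Define
$$\Theta=\max\Big\{1,\sum_t\eta_t\Big\},\qquad S=\sum_t\frac{\eta_t^2R_t^2}B,\qquad Q=\begin{cases}\Theta^{1-1/p},&p\ge2,\\1+\log\Theta,&p=1.\end{cases}$$

**Step I: The first coordinate limits the total noise.** We claim that $S\le CQ$ on $\mathcal S$, outside an event of probability $0.02$.

Consider coordinate $1$. On $\mathcal S$, its final value satisfies $|w|\ge|w^*|/2$. By monotonicity, $|w^*|\le Cb_t^L$ at all times. Therefore
$$|\mathbb E[z_t\mid\mathcal F_t]|\le C\eta_tb_t^{2p}.$$
Let $t_0$ be the first time with $b^{2p}\le1/\Theta$, if there is one. Then $b_{t_0}^{2p}\ge c/\Theta$. Start all sums at $t_0$, and stop them once regularity or the bound $|w^*|\le Cb^L$ fails. The conditional drifts of $z$ then have total absolute value at most $C$.

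Put $s_t^2=\mathbb E[z_t^2\mid\mathcal F_t]$ and $Y_t=(v_t^2/b_t^2)(z_t^2-2q_tz_t)$. On $\mathcal S$, every partial sum of $Y_t$ is at most $1/3$, by (2). By Lemma C.1,
$$\mathbb E[Y_t\mid\mathcal F_t]\ge s_t^2-C|\mathbb E[z_t\mid\mathcal F_t]|,\qquad\operatorname{Var}(Y_t\mid\mathcal F_t)\le C(s_t^2+s_t^4).$$
Fix a large constant $A_1$, and discard three events.

1. At the first time with $s_t^2>A_1$, regularity requires $|z_t|\le4/5$. By Lemma C.1, this has probability at most $CA_1^{-1/4}$. We may thus stop before that step.
2. Stop also when $\sum s_t^2$ reaches $A_1^2$. The martingale part of $\sum Y_t$ has variance at most $CA_1^3$. Reaching this stop on $\mathcal S$ requires a deviation of $A_1^2/2$, which has probability at most $C/A_1$.
3. By Markov's inequality, the stopped sum $\sum z_t^2$ exceeds $A_1^3$ with probability at most $2/A_1$.

Outside these events, of total probability at most $0.01$, the final value satisfies $b^{2p}\ge c/\Theta$ on $\mathcal S$.

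By (1), the sum of $\eta_t^2g_{t,1}^2$ over the whole run is at most $b^{-2(p-1)}$ if $p\ge2$, and at most $\log b^{-2}$ if $p=1$. It is therefore at most $CQ$. Since $\mathbb E[g_{t,1}^2\mid\mathcal F_t]\ge\lambda_1R_t^2/B$, Lemma C.2 proves the claim.

**Step II: Limited noise bounds the total step size.** We show that $\Theta\le CD_0^\alpha$, with $C$ independent of $A$. We may assume $\Theta>1$.

For an integer $m\le D$, put
$$x=1+B/m,\qquad\varphi(m)=m^{\alpha+p-1}/x.$$
Let $\operatorname{avg}$ denote the average over $m<j\le2m$. The variance formula for $\zeta$ gives
$$\operatorname{avg}\mathbb E[g_{t,j}^2\mid\mathcal F_t]\le Cm^{-\alpha}xR_t^2/B .$$
Stop before the partial sum of $S$ exceeds $CQ$, and apply Markov's inequality. On $\mathcal S$, outside a further event of probability $0.01$,
$$\operatorname{avg}\sum_t\eta_t^2g_{t,j}^2\le Cm^{-\alpha}xQ.\tag{13}$$
Regularity gives $\operatorname{avg}\gamma_{t,j}\le2\Lambda B/(mx)$. Summing over at most $T/B$ steps, the final values $b_j$ satisfy
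$$\Theta\operatorname{avg}b_j^{2p}\le CTm^{\alpha-1}/x.\tag{14}$$
Since $\mathbb P(\mathcal S)>0.05$, some outcome satisfies both (13) and (14).

Suppose $p\ge2$. By (1) and (13), $\operatorname{avg}b_j^{-2(p-1)}\le1+Cm^{-\alpha}xQ$. Jensen's inequality and (14) give the deterministic bound
$$\Theta\le CT\varphi(m)m^{-p}+CT\varphi(m)^{-1/(p-1)}\,\Theta .$$
Choose the smallest $m$ for which the last coefficient is at most $1/2$. Then $\varphi(m)\asymp T^{p-1}$, so $m\ge cT^{(p-1)/(\alpha+p-1)}$. This choice has $m\le D$, because $B\le T$ implies $\varphi(\lceil D_0\rceil)\ge D_0T^{p-1}/2$. Hence
$$\Theta\le C(T/m)^p\le CD_0^\alpha .$$

Suppose $p=1$. Then (13) gives $\operatorname{avg}\log b_j^{-2}\le CQ/\varphi(m)$. Choose the smallest $m$ with $\varphi(m)\ge C\ell$. Again $m\le D$, now because $\varphi(\lceil D_0\rceil)\ge D_0\ell/2$. Jensen's inequality and (14) give $\Theta^{1-1/\ell}\le CT\ell$, and therefore $\Theta\le CD_0^\alpha$.

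**Step III: Noise cannot fit the weak coordinates.** Let $I=(D,2D]$. By Step II, $\Theta\lambda_i\le CA^{-\alpha}$ on $I$.

On $\mathcal S$, the output satisfies $|w_I-w_I^*|\le C\sqrt{c_0}\,|w_I^*|$ and $|w_i|\le C$. The magnitudes $|w_i^*|$ are comparable on $I$, so they too are bounded by a constant. Define $a_i^*$ by
$$a_i^*\big(1+(a_i^*)^2\big)^{p/2}=w_i^*.$$
Then $|a_i^*|\asymp|w_i^*|$.

With probability at least $1-1/T$, we have $|\zeta_{t,i}|\le C\ell R_t/\sqrt B$ for all steps and all $i\in I$. Together with Step I, this gives on $\mathcal S$
$$\sum_tz_{t,i}^2\le C(\Theta\lambda_i)^2+C\ell^2\lambda_iQ\le CA^{-2\alpha}+o(1).$$
Thus $b_i$ stays arbitrarily close to $1$ when $A$ is large. The map $a\mapsto a(1+a^2)^{p/2}$ has derivative at least $1$, so the output satisfies
$$|a_I-a_I^*|\le|w_I-w_I^*|+C\max_{i\in I}(1-b_i)\,|w_I|\le|a_I^*|/20$$
for suitable $A$ and $c_0$.

Put $\Delta_t=a_{t,I}-a_I^*$. We have shown that, with probability greater than $0.02$, $|\Delta_t|$ falls to $|a_I^*|/20$ while all $v_i$, $i\in I$, remain in $[1/2,2]$. We now bound this probability by $0.01$. Stop when $|\Delta_t|\le|a_I^*|/20$ or one of these $v_i$ leaves $[1/2,2]$.

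Condition on $\mathcal F_t$ and on the residuals $r_1,\dots,r_B$ of the new batch. With $\chi=\sum_jr_j^2/(BR^2)$,
$$e+\zeta\sim\mathcal N\Big(\chi e,\ \frac\chi B\big(R^2\,\mathrm{Id}-ee^\top\big)\Big).$$
Before the stop, $\Delta_{t+1}$ is therefore conditionally Gaussian. Its mean is within $C\chi\eta_tD^{-\alpha}|\Delta_t|$ of $\Delta_t$. Its covariance $\Sigma$ satisfies $\operatorname{tr}\Sigma\ge c(D-1)\|\Sigma\|\ge4\|\Sigma\|$.

Let $F(x)=\min\{1,|a_I^*|^2/(400|x|^2)\}$. This function satisfies $F(x+y)\le F(x)+C|y|/|x|$. Lemma C.3, Jensen's inequality and $\mathbb E[\chi\mid\mathcal F_t]=1$ give
$$\mathbb E[F(\Delta_{t+1})\mid\mathcal F_t]\le F(\Delta_t)+C\eta_tD^{-\alpha}.$$
Since $F(\Delta_0)=1/400$, optional stopping bounds the probability in question by $1/400+CA^{-\alpha}\le0.01$. This is a contradiction. ∎

### B.2 Proof of Proposition 4.5

We use the original units. Let $D=\lceil AT^{2/(\alpha+\beta)}\rceil$ for a large constant $A$. As before, we may assume $M\ge2D$. For $i\in(D,2D]$,
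$$T\lambda_i|w_i^*|\le C/A,\qquad T\lambda_i\to0,\qquad|w_i^*|\to\infty .$$

Put $r=\min\{U,U^{-p}\}$, so that $\eta_tU^p\le\Lambda r$. Stop coordinate $i$ when $\mathcal R>\Lambda$, when $|a|>r/2$, or when $\sum(a'-a)^2>r^2/16$. Before the stop, (1) gives
$$U^2-\sum(a'-a)^2\le v^2\le U^2+a^2.$$
Hence $v\in[U/2,2U]$ and $|w|\le2^p\le|w_i^*|/2$.

Each increment of $a$ has conditional mean at most $Cr\lambda_i|w_i^*|$ in absolute value, and conditional second moment at most $Cr^2\lambda_i$. For large $A$, the total drift is at most $r/4$. By Doob's and Markov's inequalities, the last two stopping conditions occur with probability $o(1)$, uniformly in $i$.

So with probability $1-o(1)$, either the risk exceeds $\Lambda$, or at least $D/2$ of these coordinates end with $|w_i|\le|w_i^*|/2$. In the second case, $\mathcal E\ge cD^{1-\beta}$. ∎

## C Auxiliary Lemma

**Lemma C.1** (Carbery and Wright, 2001; Janson, 1997). If $X\not\equiv0$ is a polynomial of degree at most two in independent Gaussians, then for all $x>0$,
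$$\mathbb P\big(|X|\le x\sqrt{\mathbb EX^2}\big)\le C\sqrt x,\qquad\mathbb EX^4\le81(\mathbb EX^2)^2,$$
where $C$ is universal.

**Lemma C.2.** Let $X_t$ be $\mathcal F_{t+1}$-measurable and, given $\mathcal F_t$, a polynomial as in Lemma C.1. Put $s_t^2=\mathbb E[X_t^2\mid\mathcal F_t]$. For $A\ge1$,
$$\mathbb P\Big(\sum X_t^2\le1,\ \sum s_t^2\ge A^2\Big)\le CA^{-1/4}.$$

*Proof.* At the first time with $s_t^2>A$, the probability that $|X_t|\le1$ is at most $CA^{-1/4}$. If there is no such time, the event requires $\sum\min\{s_t^2,1\}\ge A$.

Lemma C.1 gives $\mathbb E[\min\{X_t^2,1\}\mid\mathcal F_t]\ge c\min\{s_t^2,1\}$. Stop after the first step at which $\sum X_t^2>1$. The stopped sum of $\min\{X_t^2,1\}$ is at most $2$, so the stopped sum of $\min\{s_t^2,1\}$ has mean at most $C$. Markov's inequality completes the proof. ∎

**Lemma C.3.** If $G\sim\mathcal N(0,\Sigma)$ and $\operatorname{tr}\Sigma\ge4\|\Sigma\|$, then $\mathbb E|x+G|^{-2}\le|x|^{-2}$ for every $x\ne0$.

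*Proof.* For $F_\varepsilon(x)=(\varepsilon+|x|^2)^{-1}$,
$$\operatorname{tr}(\Sigma\nabla^2F_\varepsilon)=-2F_\varepsilon^2\operatorname{tr}\Sigma+8F_\varepsilon^3\,x^\top\Sigma x\le0.$$
Thus $\mathbb EF_\varepsilon(x+\sqrt s\,G)$ is nonincreasing in $s$. Let $\varepsilon\downarrow0$. ∎
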